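# THE ONSET OF WAVENUMBER ACCELERATION IN KKT PRECONDITIONERS FOR HELMHOLTZ CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kouri, Ridzal and Tuminaro showed that a block diagonal preconditioner for Helmholtz optimal control improves as the wavenumber $\kappa$ grows. This paper asks where the improvement begins, for a given regularization parameter $\beta$. We study worst-case MINRES iteration counts in exact arithmetic, at a fixed tolerance and on sufficiently fine meshes. The medium is two-dimensional, homogeneous and undamped, with stability constant $O(1/\kappa)$. The controls surround a disc that contains a smooth convex observation region of positive curvature. We prove that the count is $O(1+\kappa^{-1}\beta^{-1/2})$ if $\beta\kappa^3\ge1$ and $O(\min\{\kappa^{1/2}L^{5/4},\kappa+L\})$ otherwise, where $L=1-\frac12\log(\beta\kappa^3)$. For a disc inside a concentric annulus, with the exact radiation condition, we prove matching lower bounds for all $\kappa\ge1$ and $\beta\le1$. In that configuration the count first rises with the wavenumber, from order $\log(1/\beta)$ to order $\beta^{-1/6}$. Acceleration begins only when $\kappa$ is of order $\beta^{-1/3}$.

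## 1. Introduction and Motivation

In direct-field acoustic testing, a ring of speakers is used to produce a prescribed pressure in a region inside the ring. After discretization, the optimal controls solve a Karush-Kuhn-Tucker (KKT) system. Building on [21, 22], Kouri, Ridzal and Tuminaro [13] studied the KKT matrix and preconditioner

$$
\mathcal A=\begin{pmatrix}\mathbf C&0&\mathbf K^*\\0&\beta\mathbf R&\mathbf L^*\\\mathbf K&\mathbf L&0\end{pmatrix},\qquad
\mathcal P_\alpha=\begin{pmatrix}\mathbf D&0&0\\0&\beta\mathbf R&0\\0&0&\mathbf K\mathbf D^{-1}\mathbf K^*\end{pmatrix},\qquad \mathbf D=\mathbf C+\alpha\mathbf M. \tag{1.1}
$$

Here $\mathbf K$ is the Helmholtz matrix and $\mathbf L$ applies the controls. The matrices $\mathbf M$, $\mathbf C$ and $\mathbf R$ are the mass matrices of the domain, the observation region and the control region.

When the Helmholtz stability constant is $O(1/\kappa)$, the eigenvalue bounds of [13] tighten as $\kappa$ grows and widen as $\beta$ shrinks. This suggests that a higher wavenumber always compensates for weaker regularization. We ask whether it does and, if not, which wavenumber is the hardest.

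To state the answer, let $\kappa\ge1$ and $0<\beta\le1$, and define

$$
\Lambda=\frac1{\kappa\sqrt\beta},\qquad A=\frac{\Lambda}{\sqrt\kappa}=(\beta\kappa^3)^{-1/2},\qquad L=1+\log A,
$$

$$
F(\kappa,\beta)=\begin{cases}1+\Lambda,&A\le1,\\ \min\{\kappa^{1/2}L^{5/4},\ \kappa+L\},&A>1.\end{cases} \tag{1.2}
$$

We count MINRES [20] iterations in exact arithmetic, for the worst right-hand side and a fixed tolerance. The problem is planar and undamped, $0<\alpha\le\beta$, and the geometry, stability and mesh assumptions of Section 3 are in force.

There are three results. First, the count is $O(F)$ for every smooth convex observation region of positive curvature, with $\mathcal P_\alpha$ or any spectrally equivalent preconditioner. In particular, it is $O(\beta^{-1/6})$ uniformly in $\kappa$. Second, the count for $\mathcal P_\alpha$ is also bounded below by a multiple of $F$ when the regions are a disc and a concentric annulus and the radiation condition is exact. In that case it peaks when $\kappa$ is of order $\beta^{-1/3}$. Third, for a disc in any admissible domain and $L\le\kappa$, the order $F$ is attained after a spectrally equivalent change of the control block.

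The closest earlier bounds are of two kinds. The intervals of [13] lead to $O(1+\Lambda)$ iterations once the spectrum is known to avoid zero. Nielsen and Mardal [17, 18] bound MINRES counts for related block preconditioners by powers of $\log(1/\beta)$. They assume exponential singular value decay and keep the state equation fixed. Their idea of counting outliers can be combined with the known singular values for concentric regions [12, 14], and this gives $O(\kappa+\log(1/\beta))$. The two bounds together give only $O(\beta^{-1/4})$, with a peak at $\kappa\approx\beta^{-1/4}$. Formula (1.2) shows that neither exponent is the true one. The $\beta$-robust preconditioner of [15] needs controls throughout the domain and does not apply here.

The exponents come from waves that graze the observation region. The singular values of the control-to-observation map pass from slow to rapid decay over about $\kappa^{1/3}$ indices. In that range the preconditioned eigenvalues have size $\Lambda\kappa^{-1/6}$, so their spacing is about $A$. MINRES can profit from these gaps only when $A$ is large.

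Several ingredients have precedents. The $\kappa^{1/3}$ transition, and the use of a phase factor to count modes by the perimeter of a convex region, are familiar in antenna theory [7, 8]. Our upper bound uses composite polynomials in the manner of Axelsson and Lindskog [2]. Our lower bound follows the principle that a polynomial cannot exploit closely spaced eigenvalues [4, 9].

Sections 2 and 3 fix the notation and the problem. Section 4 estimates the singular values, and Section 5 proves the iteration bounds. Section 6 discusses their scope.

## 2. Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C>0$ may depend on the geometry and on the constants in the assumptions. They never depend on $\kappa$, $\beta$, $\alpha$ or the mesh. The singular values $s_j(\cdot)$ are listed in decreasing order and padded with zeros. We set $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\langle\xi\rangle=1+|\xi|$ and $q_+=\max\{q,0\}$.

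For a nonempty finite set $\Sigma\subset\mathbb R\setminus\{0\}$, let

$$
\operatorname{it}(\Sigma)=\min\{\deg p:\ p(0)=1,\ |p|\le\tfrac12\text{ on }\Sigma\}.
$$

For a Hermitian positive definite $\mathcal P$, we write $\operatorname{it}(\mathcal P)$ when $\Sigma$ is the spectrum of $\mathcal P^{-1}\mathcal A$. This is exactly the number of MINRES iterations needed to halve the $\mathcal P^{-1}$-norm of the residual for the worst right-hand side [11]. For a tolerance $\epsilon\le\frac12$, the number lies between $\operatorname{it}(\mathcal P)$ and $\lceil\log_2(1/\epsilon)\rceil\operatorname{it}(\mathcal P)$. We call $\mathcal P$ *$\Gamma$-equivalent* if $\Gamma^{-1}\mathcal P_\alpha\le\mathcal P\le\Gamma\mathcal P_\alpha$.

## 3. The Helmholtz Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with open subsets $\Omega_w$ and $\Omega_z$. The problem is

$$
\min_{u,z}\ \tfrac12\|u-w\|^2_{L^2(\Omega_w)}+\tfrac\beta2\|z\|^2_{L^2(\Omega_z)}\quad\text{subject to}\quad-\Delta u-\kappa^2u=1_{\Omega_z}z\ \text{ in }\Omega.
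$$

On $\partial\Omega$ we allow homogeneous Dirichlet, Neumann and impedance conditions. We also allow the exact radiation condition, under which $u$ is the restriction of the outgoing solution on $\mathbb R^2$. We call this last case the *free field*. The control-to-observation map is $Tz=u|_{\Omega_w}$.

**Assumption 3.1 (Enclosed Observations).** *The region $\Omega_w$ is convex, with $C^\infty$ boundary of positive curvature. Its closure lies in an open disc $B\subset\Omega$ that is disjoint from $\Omega_z$. There is $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega_w$ and $\operatorname{supp}\nabla\chi\subset\Omega_z$.*

**Assumption 3.2 (Stability).** *For $\kappa\ge1$ the state equation is uniquely solvable, and $\|u\|_{L^2(\Omega)}\lesssim\kappa^{-1}\|z\|_{L^2(\Omega_z)}$.*

Assumption 3.2 holds in the free field [1]. It also holds for the condition $\partial_\nu u=\imath\kappa u$ on a convex domain [16]. Thus both assumptions hold for the undamped/radiating test problem of [13].

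### 3.1. Discretization

The matrices in (1.1) come from a Galerkin discretization, as in [13]. We put $\mathbf U=-\mathbf K^{-1}\mathbf L$.

**Assumption 3.3 (Resolution).** *We have $0<\alpha\le\beta$, the matrix $\mathbf K$ is invertible, and*

$$
\|\mathbf M^{1/2}\mathbf U\mathbf R^{-1/2}\|_2\lesssim\kappa^{-1},\qquad |s_j(\mathbf C^{1/2}\mathbf U\mathbf R^{-1/2})-s_j(T)|\le\sqrt\beta\quad\text{for all }j.
$$

Finite element solution operators converge in the $L^2$ operator norm. The conditions on the matrices therefore hold once the mesh is fine enough, depending on $\kappa$ and $\beta$. The value $\alpha=\min\{10^{-4},\beta\}$ used in [13] is admissible. From now on Assumptions 3.1–3.3 are in force.

## 4. Singular Values of the Control-to-Observation Map

We first record some facts about Bessel functions. For integers $m\ge0$ let $I_m(x)=\int_0^xtJ_m(t)^2\,dt$. Lommel's integral and the recurrence relations [23] give

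$$
2I_m(x)=x^2J_m'(x)^2+(x^2-m^2)J_m(x)^2,\qquad I_m(x)-I_{m+2}(x)=2(m+1)J_{m+1}(x)^2. \tag{4.1}
$$

Olver's expansion [19, Ch. 11] states that, uniformly for $t>0$ as $m\to\infty$,

$$
J_m(t)=\Big(\frac{4s}{m^2-t^2}\Big)^{1/4}\Big[\operatorname{Ai}(s)+O\big(m^{-1}\langle s\rangle^{-1/4}e^{-\frac23s_+^{3/2}}\big)\Big].
$$

Here $s$ has the sign of $m-t$, and $\frac23|s|^{3/2}=\big|\int_t^m|m^2/r^2-1|^{1/2}dr\big|$.

Set $w_m=|x-m|+x^{1/3}$. Let $\xi_m=\int_x^m(m^2/r^2-1)^{1/2}dr$ if $m>x$, and $\xi_m=0$ otherwise. Insert the standard Airy asymptotics and integrate, using the large-argument expansion when $m$ is bounded. For $x\gtrsim1$ and $m\le2x+2$, this gives

$$
J_m(x)^2\lesssim\frac{e^{-2\xi_m}}{(xw_m)^{1/2}},\qquad
I_m(x)\asymp\begin{cases}(xw_m)^{1/2},&m\le x,\\ xw_m^{-1}e^{-2\xi_m},&m\ge x.\end{cases} \tag{4.2}
$$

In this range $\xi_m\asymp(m-x)_+^{3/2}x^{-1/2}$ and $|\xi_{m+1}-\xi_m|\lesssim1$. By (4.1), $I_m(x)\lesssim x$ for every $m$.

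### 4.1. Reduction to Plane Waves

Let $e(\theta)=(\cos\theta,\sin\theta)$ and

$$
\mathcal Hg(x)=\Big(\frac\kappa{2\pi}\Big)^{1/2}\int_{\mathbb T}e^{\imath\kappa x\cdot e(\theta)}g(\theta)\,d\theta.
$$

Denote by $\sigma_j$ the singular values of $\mathcal H:L^2(\mathbb T)\to L^2(\Omega_w)$. They do not depend on the choice of origin. In polar coordinates $(r,\varphi)$, the operator $\mathcal H$ maps $(2\pi)^{-1/2}e^{\imath m\theta}$ to $\kappa^{1/2}\imath^mJ_m(\kappa r)e^{\imath m\varphi}$. On the centered disc of radius $R$ these functions are orthogonal, with squared norms $2\pi I_{|m|}(\kappa R)/\kappa$.

**Proposition 4.1.** *We have $\sigma_j\lesssim\kappa s_j(T)\lesssim\sigma_j+e^{-c\kappa}$ for all $j$, and $\kappa s_j(T)\lesssim e^{-cj}$ for $j\ge C\kappa$.*

*Proof.* The operator $\mathcal H$ is uniformly bounded into $L^2(\Omega)$, and $\nabla\mathcal Hg=\imath\kappa\mathcal H(eg)$. Hence $z=(-\Delta-\kappa^2)(\chi\mathcal Hg)$ is supported in $\Omega_z$ and satisfies $\|z\|\lesssim\kappa\|g\|$. Since $Tz=\mathcal Hg$, we get $\sigma_j\lesssim\kappa s_j(T)$.

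For the other bounds, put the origin at the center of $B$. Choose $r_0$ and $q>1$ such that $B$ has radius $q^3r_0$ and $\Omega_w\subset\{|x|<r_0\}$. In $B$, the state is an orthogonal sum of terms $u_m=c_mJ_m(\kappa r)e^{\imath m\varphi}$. By (4.2), the terms with $|m|\le q^2r_0\kappa$ add up to $\mathcal Hg$, where $g$ depends linearly on $z$ and $\|g\|\lesssim\|u\|_{L^2(B)}\lesssim\|z\|/\kappa$.

For $0<t\le m$, both $J_m(t)$ and $J_m'(t)$ are positive, so (4.1) gives $tJ_m'/J_m\ge(m^2-t^2)^{1/2}$. If $m>q^2r_0\kappa$, it follows that $J_m(qt)\ge e^{cm}J_m(t)$ for $t\le r_0\kappa$. The remaining terms therefore satisfy

$$
\|u_m\|_{L^2(|x|<r_0)}\le e^{-c|m|}\|u_m\|_{L^2(B)}.
$$

Discarding all of them proves the second bound. Discarding only those with $|m|\ge j/3$ proves the third. □

### 4.2. The Glancing Transition

Let $N_0=\kappa|\partial\Omega_w|/\pi$. The next result locates the transition in $\sigma_j$ to within $O(\kappa^{1/3})$ indices.

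**Proposition 4.2.** *There are $c,C>0$ such that, whenever $C\kappa^{1/3}\le y\le c\kappa$,*

$$
\sigma_j\lesssim\kappa^{-1/6}\exp(-cy^{3/2}\kappa^{-1/2})\qquad\text{for }j\ge N_0+4y, \tag{4.3}
$$

$$
\sigma_j\gtrsim(y/\kappa)^{1/4}\qquad\text{for }j\le N_0-4y. \tag{4.4}
$$

*Proof.* By the choice of constants, we may assume that $\kappa$ is large. Put the origin in $\Omega_w$, let $e^\perp=-e'$, and define

$$
h_\pm(\theta)=\sup_{x\in\Omega_w}\ \pm x\cdot e^\perp(\theta).
$$

These functions are smooth and positive. By Cauchy's perimeter formula, both have mean $\bar h=N_0/(2\kappa)$. Let $\Psi_\pm$ be real periodic primitives of $h_\pm-\bar h$.

Let $\gamma(\theta,p)$ be the length of the chord $\Omega_w\cap\{x\cdot e^\perp(\theta)=p\}$. It is smooth and positive in the band $-h_-<p<h_+$. By the Morse lemma, for small $q=h_\pm\mp p\ge0$ it equals $q^{1/2}$ times a smooth positive function of $(\theta,q)$. Denote the value of that function at $q=0$ by $d_\pm(\theta)$.

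We use the following form of the Toeplitz index theorem [6]. Let $\phi_\pm$ be smooth nonvanishing functions on $\mathbb T$ with winding number zero, and let

$$
V_\pm=\phi_\pm\,\overline{\operatorname{span}}\{e^{\pm\imath m\theta}:m\ge m_0\}. \tag{4.5}
$$

Then the sum map $V_+\oplus V_-\to L^2(\mathbb T)$ is Fredholm with index $1-2m_0$. Indeed, after factoring out $V_-$, it becomes the Toeplitz operator with symbol $e^{\imath(2m_0-1)\theta}\phi_+/\phi_-$.

*Step 1: proof of (4.3).* Let $\tau=\eta(y/\kappa)^{1/2}$, with $\eta>0$ small and fixed. Let $\tilde h_\pm$ and $\tilde\Psi_\pm$ be the Fourier partial sums of $h_\pm$ and $\Psi_\pm$ of degree $\lfloor1/\tau\rfloor$. Then $|h_\pm-\tilde h_\pm|\lesssim\tau^2$ on $\mathbb T$, and $|\tilde h_\pm''|\lesssim1$ on $|\operatorname{Im}\theta|\le\tau$. In (4.5) take $\phi_\pm=e^{\pm\imath\kappa\tilde\Psi_\pm}$ and $m_0=\lceil\kappa\bar h+y\rceil$.

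For $g\in V_+$, move the contour in $\mathcal Hg(x)$ to $\theta+\imath\tau$. There the phase $\kappa x\cdot e+\kappa\tilde\Psi_++m_0\theta$ has imaginary part at least

$$
\kappa\tau(h_+-x\cdot e^\perp)+y\tau-C\kappa\tau^3\ \ge\ \kappa\tau(h_+-x\cdot e^\perp)+\tfrac12y\tau.
$$

The remaining factor of $g$ has only nonnegative frequencies, so the shift does not increase its norm. Consequently,

$$
|\mathcal Hg(x)|^2\le\kappa e^{-y\tau}\|g\|^2\int_{\mathbb T}e^{-2\kappa\tau(h_+-x\cdot e^\perp)}\,d\theta.
$$

Take the supremum over unit vectors $g\in V_+$ and integrate over $\Omega_w$. Chords at depth $q$ have length $O(q^{1/2})$, so the Hilbert-Schmidt norm satisfies

$$
\|\mathcal H|_{V_+}\|_{\rm HS}^2\lesssim\kappa(\kappa\tau)^{-3/2}e^{-y\tau}\lesssim e^{-y\tau}.
$$

The shift to $\theta-\imath\tau$ gives the same bound on $V_-$.

For $m\ge m_0$ and $l\le0$, the phase $\kappa\tilde\Psi_++(m-l)\theta$ has derivative $\gtrsim m+|l|$, and its higher derivatives are $O(\kappa)$. Two integrations by parts show that the $l$th Fourier coefficient of $\phi_+e^{\imath m\theta}$ is $O((m+|l|)^{-2})$. Thus the projection of $V_+$ onto nonpositive frequencies has norm $O(1/\kappa)$. The same holds for the projection of $V_-$ onto nonnegative frequencies.

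The sum map is therefore uniformly bounded below, and $V_++V_-$ has codimension $2m_0-1$. It follows that $\sum_{j\ge2m_0}\sigma_j^2\lesssim e^{-y\tau}$. For $j\ge N_0+4y$, monotonicity gives $\sigma_j^2\lesssim y^{-1}e^{-y\tau}$, which implies (4.3).

*Step 2: the Gram operator.* For $\theta,\theta'\in\mathbb T$ write $s=\theta-\theta'\in(-\pi,\pi]$, $\bar\theta=\theta-s/2$ and $s'=2\sin(s/2)$. For a compactly supported symbol $a$, let $\operatorname{Op}(a)$ have the kernel

$$
\frac\kappa{2\pi}\hat a(\bar\theta,\kappa s'),\qquad\hat a(\theta,\xi)=\int a(\theta,p)e^{\imath p\xi}\,dp.
$$

Since $e(\theta')-e(\theta)=s'e^\perp(\bar\theta)$, we have $\mathcal H^*\mathcal H=\operatorname{Op}(\gamma)$.

Let $b(q)=(q_+^{1/2}-C_0q_+^{3/2})\psi(q)$. Here $0\le\psi\le1$ is smooth, equals one on $[-q_0,q_0]$, and is supported in $[-2q_0,2q_0]$. Fix $C_0$ large and then $q_0$ small. Then $b\ge\frac12q_+^{1/2}\psi$, and

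$$
\gamma_0=\gamma-d_+b(h_+-p)-d_-b(h_-+p)
$$

is positive in the band and zero outside it. Its only singularities have the form $q_+^{3/2}$ times a smooth function.

The self-adjoint operators $Q_\pm=h_\pm\pm\imath\kappa^{-1}\partial_\theta$ have eigenfunctions $e^{\pm\imath(\kappa\Psi_\pm+m\theta)}$, $m\in\mathbb Z$, with eigenvalues $\bar h-m/\kappa$. We claim that

$$
\big\|\operatorname{Op}\big(d_\pm b(h_\pm\mp p)\big)-d_\pm^{1/2}b(Q_\pm)d_\pm^{1/2}\big\|\lesssim\kappa^{-1/3}. \tag{4.6}
$$

The two signs are symmetric, so take the upper one. The transform $\check b(\xi)=\int b(q)e^{-\imath q\xi}dq$ and its derivative are $O(\langle\xi\rangle^{-3/2})$. By Poisson summation, the two kernels in (4.6) are

$$
\frac\kappa{2\pi}d_+(\bar\theta)e^{\imath\kappa h_+(\bar\theta)s'}\check b(\kappa s')
\quad\text{and}\quad
\frac\kappa{2\pi}\sqrt{d_+(\theta)d_+(\theta')}\,e^{\imath\kappa\int_{\theta-s}^\theta h_+}\check b(\kappa s)+O(\kappa^{-1/2}).
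$$

The amplitudes differ by $O(s^2)$. The phases, and the arguments of $\check b$, differ by $O(\kappa|s|^3)$. The kernels therefore differ by at most

$$
C\kappa^{-1/2}\big(1+|s|^{-3/2}\min\{1,\kappa|s|^3\}\big).
$$

The integral of this bound is $O(\kappa^{-1/3})$, and Schur's test proves (4.6).

*Step 3: a positivity estimate.* Suppose that $a\ge0$, $|\hat a|+|\partial_\xi\hat a|\lesssim\langle\xi\rangle^{-5/2}$ and $|\partial_\theta\hat a|\lesssim\langle\xi\rangle^{-3/2}$. Then

$$
\operatorname{Op}(a)\ge-C\kappa^{-1/2}. \tag{4.7}
$$

To see this, let $\varphi$ be a smooth real bump, rescaled to width $\kappa^{-1/2}$, with $\int\varphi^2=1$. The kernel

$$
\frac\kappa{2\pi}\int\varphi(\theta-t)\varphi(\theta'-t)\,\hat a(t,\kappa s)\,dt
$$

is positive semidefinite, since it is a superposition of positive rank-one kernels. On the support of the integrand, $|t-\bar\theta|\lesssim\kappa^{-1/2}$. Also $\int\varphi(\theta-t)\varphi(\theta'-t)\,dt=1+O(\min\{1,\kappa s^2\})$. Hence this kernel differs from that of $\operatorname{Op}(a)$ by at most

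$$
C\kappa^{1/2}\langle\kappa s\rangle^{-3/2}+C\kappa\min\{1,\kappa s^2\}\langle\kappa s\rangle^{-5/2}\lesssim\kappa^{1/2}\langle\kappa s\rangle^{-3/2}.
$$

Schur's test gives (4.7).

*Step 4: proof of (4.4).* Choose a smooth $0\le\psi_1\le1$ that equals one on $(-\infty,q_0/2]$ and vanishes on $[q_0,\infty)$. Choose a smooth symbol $0\le a_0\le\gamma_0$ that is positive wherever both $h_\pm\mp p\ge q_0/2$. Then

$$
\mathcal E=\operatorname{Op}(a_0)+\tfrac12\sum_\pm d_\pm^{1/2}\psi_1(Q_\pm)d_\pm^{1/2}
$$

is a semiclassical pseudodifferential operator with parameter $1/\kappa$. Its principal symbol $a_0+\frac12\sum_\pm d_\pm\psi_1(h_\pm\mp p)$ is smooth, independent of $\kappa$, and bounded below by a positive constant. Gårding's inequality [24] gives $\mathcal E\ge c>0$ for large $\kappa$.

In (4.5) now take $\phi_\pm=d_\pm^{1/2}e^{\pm\imath\kappa\Psi_\pm}$ and $m_0=\lceil\kappa\bar h-y\rceil$. The space $W=(V_++V_-)^\perp$ has dimension at least $2m_0-1\ge N_0-4y$. Put $\delta=(y/\kappa)^{1/2}\le1$. For $g\in W$, the function $d_\pm^{1/2}g$ has $Q_\pm$-spectrum in $[\delta^2,\infty)$, and on that interval $b\ge\frac\delta2\psi_1$. The symbol $\gamma_0-\delta a_0$ satisfies the hypotheses of Step 3. By (4.6) and (4.7),

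$$
\|\mathcal Hg\|^2\ge\big(\operatorname{Op}(\gamma_0-\delta a_0)g,g\big)+\delta(\mathcal Eg,g)-C\kappa^{-1/3}\|g\|^2\ge(c\delta-C\kappa^{-1/3})\|g\|^2.
$$

If $y/\kappa^{1/3}$ is large enough, the right side is $\gtrsim\delta\|g\|^2$. The min-max principle gives (4.4). □

## 5. Iteration Counts for the KKT Preconditioner

Write

$$
x_j=\frac{s_j(T)}{\sqrt\beta},\qquad x_{\rm e}=\Lambda\kappa^{-1/6}=A\kappa^{1/3}.
$$

By Section 4, $x_{\rm e}$ is the scale of $x_j$ at the glancing transition. We first relate the numbers $x_j$ to the preconditioned spectrum.

**Proposition 5.1.** *The eigenvalues of $\mathcal P_\alpha^{-1}\mathcal A$ consist of pairs $\mu_j^\pm=\pm x_j+O(1)$ and of at least one further eigenvalue. The further eigenvalues lie in $[-2,2]$, and the pairs include every $j$ with $x_j>1$. All eigenvalues satisfy $1\lesssim|\mu|\lesssim1+\Lambda$.*

*Proof.* We have $\mathcal P_\alpha=\mathcal W\mathcal W^*$ with $\mathcal W=\operatorname{diag}(\mathbf D^{1/2},(\beta\mathbf R)^{1/2},\mathbf K\mathbf D^{-1/2})$, and

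$$
\mathcal W^{-1}\mathcal A\mathcal W^{-*}=\begin{pmatrix}\mathbf E&0&\mathbf I\\0&\mathbf I&\mathbf X^*\\\mathbf I&\mathbf X&0\end{pmatrix},\qquad
\begin{aligned}\mathbf E&=\mathbf D^{-1/2}\mathbf C\mathbf D^{-1/2},\\ \mathbf X&=-\mathbf D^{1/2}\mathbf U(\beta\mathbf R)^{-1/2}.\end{aligned} \tag{5.1}
$$

Here $0\le\mathbf E\le\mathbf I$, and

$$
\rho:=\|(\mathbf I-\mathbf E)^{1/2}\mathbf X\|_2=(\alpha/\beta)^{1/2}\|\mathbf M^{1/2}\mathbf U\mathbf R^{-1/2}\|_2\lesssim1.
$$

Assumption 3.3 gives $|s_j(\mathbf X)-x_j|\le1+\rho$. The part of (5.1) formed by $\mathbf X$ and $\mathbf X^*$ has eigenvalues $\pm s_j(\mathbf X)$ and at least one additional zero. The rest has norm at most two. Weyl's inequality and $x_1\lesssim\Lambda$ now prove every claim except the lower bound on $|\mu|$.

An eigenvector $(\mathbf u,\mathbf z,\boldsymbol\lambda)$ of (5.1) satisfies

$$
\boldsymbol\lambda=(\mu-\mathbf E)\mathbf u,\qquad\mathbf u+\mathbf X\mathbf z=\mu\boldsymbol\lambda,\qquad
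\mathbf u^*(\mathbf E-\mu)\mathbf u+(1-\mu)\|\mathbf z\|^2+\mu\|\boldsymbol\lambda\|^2=0. \tag{5.2}
$$

If $\mu=0$, all three components vanish, which is impossible. If $\mu<0$, then $\|\boldsymbol\lambda\|^2\le(1-\mu)\mathbf u^*(\mathbf E-\mu)\mathbf u$, so (5.2) forces $|\mu|(1+|\mu|)\ge1$.

If $0<\mu<1$, put $S=(1-\mu)\|\mathbf z\|^2+\mu\|\boldsymbol\lambda\|^2>0$. Since $\mathbf E-\mu\ge-\mu(\mathbf I-\mathbf E)$,

$$
S\le\mu\big(\mu\|\boldsymbol\lambda\|+\rho\|\mathbf z\|\big)^2\le\mu\Big(\mu+\frac{\rho^2}{1-\mu}\Big)S.
$$

Thus $\mu\rho^2\ge(1-\mu)^2(1+\mu)$, which keeps $\mu$ away from zero. □

**Remark 5.2 (The Gap at Zero).** The proof gives $|\mu|>\frac12$ whenever $\rho^2<\frac34$. A gap of this size was observed numerically in [13].

### 5.1. Upper Bound

**Theorem 5.3.** *Under Assumptions 3.1–3.3, every $\Gamma$-equivalent preconditioner $\mathcal P$ satisfies $\operatorname{it}(\mathcal P)\le C_\Gamma F(\kappa,\beta)$ for all $\kappa\ge1$ and $0<\beta\le1$.*

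*Proof.* Constants in this proof may depend on $\Gamma$. By the min-max principle, replacing $\mathcal P_\alpha$ by $\mathcal P$ multiplies each ordered eigenvalue by a factor in $[\Gamma^{-1},\Gamma]$. The spectrum $\Sigma$ thus lies in $\{\mu_0\le|x|\le a\}$, where $\mu_0\asymp1$ and $a\asymp1+\Lambda$. Each eigenvalue whose modulus exceeds a suitable constant belongs to a pair with $|\mu_j^\pm|\asymp x_j$.

For $0<r\le R$, let $n$ be the least odd integer with $n\ge eR/r$. The formula $S_{r,R}(R\sin t)=\sin(nt)/(n\sin t)$ defines a polynomial of degree at most $4R/r$. It satisfies

$$
S_{r,R}(0)=1,\qquad|S_{r,R}(x)|\le\min\{1,\ r/(e|x|)\}\quad\text{for }|x|\le R.
$$

The polynomial $S_{\mu_0,a}$ shows that $\operatorname{it}(\mathcal P)\lesssim1+\Lambda$. This settles the case $A\le1$, so let $A>1$.

Given $\mu_0\le R_1\le R_2\le a$, let $\mathcal N(x)$ count the eigenvalues with $R_1<|\mu|\le x$, and put

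$$
p_1(x)=S_{\mu_0,R_1}(x)\prod_{R_1<|\mu|\le R_2}(1-x^2/\mu^2).
$$

Its degree is $k_1=k_0+2\mathcal N(R_2)$, where $k_0\lesssim R_1$. Moreover $|p_1|\le1/e$ on $\Sigma\cap[-R_2,R_2]$.

First take $R_1$ to be a large constant and $R_2=a$. The last bound of Proposition 4.1 gives

$$
\operatorname{it}(\mathcal P)\lesssim\kappa+\log(1+\Lambda)\lesssim\kappa+L.
$$

This proves the theorem when $L\ge c\kappa^{2/5}$, for any fixed $c>0$.

It remains to treat $L<c\kappa^{2/5}$ with $c$ small, in which case $\kappa$ is large. For $|x|\ge R_2$, Chebyshev's growth bound gives

$$
|p_1(x)|\le e^G\Big(\frac{|x|}{R_2}\Big)^{k_1},\qquad G=k_0\log\frac{2R_2}{R_1}+2\int_{R_1}^{R_2}\mathcal N(t)\frac{dt}t.
$$

Hence $p_1S_{R_2,a}^{\,k_1+\lceil G\rceil+1}$ has modulus at most $1/e$ on all of $\Sigma$, and

$$
\operatorname{it}(\mathcal P)\lesssim\frac a{R_2}(k_1+G+1). \tag{5.3}
$$

Choose $R_1=\kappa^{1/3}$ and $R_2=x_{\rm e}L^{5/12}$. Note that $x_{\rm e}=R_1e^{L-1}$ and $\Lambda=\kappa^{1/2}e^{L-1}$. Suppose that $R_1<|\mu_j^\pm|\le x\le R_2$. Proposition 4.1, combined with (4.4) and (4.3) respectively, gives

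$$
N_0-C\kappa^{1/3}\big(1+(x/x_{\rm e})^4\big)\ \le\ j\ \le\ N_0+C\kappa^{1/3}L^{2/3}.
$$

The values of $y$ used here are admissible because $\kappa^{1/3}L^{5/3}\le c^{5/3}\kappa$. Therefore

$$
\mathcal N(x)\lesssim\kappa^{1/3}\big(L^{2/3}+(x/x_{\rm e})^4\big).
$$

Since $\log(2R_2/R_1)\lesssim L$, we obtain $k_1+G\lesssim\kappa^{1/3}L^{5/3}$. Also $a/R_2\asymp\kappa^{1/6}L^{-5/12}$. Now (5.3) gives $\operatorname{it}(\mathcal P)\lesssim\kappa^{1/2}L^{5/4}$. □

### 5.2. Lower Bound from Eigenvalue Spacing

We need two lemmas on functions that are small on a finite set $\Sigma\subset\mathbb R$. The first is an elementary relative of the estimates in [9].

**Lemma 5.4.** *Let $p$ be a polynomial of degree at most $k$, where $k\ge1$, with $p(0)=1$ and $|p|\le\frac34$ on $\Sigma$. For $R>0$ put*

$$
\tau=\frac{12k}R,\qquad f(\zeta)=p(\zeta)\Big(\frac{\sin(6\zeta/R)}{6\zeta/R}\Big)^{2k}.
$$

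*Then $|f|$ attains its maximum over $\mathbb R$ at a point $x_*\in[-R,R]$. Moreover, $\operatorname{dist}(x_*,\Sigma)\ge1/(4\tau)$, and $|f(\zeta)|\le|f(x_*)|e^{\tau|\zeta|}$ on $\mathbb C$.*

*Proof.* Let $S=\max_{\mathbb R}|f|\ge1$. On $[-R/6,R/6]$ we have $|p|\le S(\sin1)^{-2k}$. For $t=6|x|/R\ge6$, Chebyshev's growth bound gives $|f(x)|\le S\,(2/(t\sin^21))^k<S$. Hence $|x_*|\le R$.

The function $f$ has exponential type at most $\tau$. By Bernstein's inequalities [5], $|f'|\le\tau S$ on $\mathbb R$ and $|f(\zeta)|\le Se^{\tau|\operatorname{Im}\zeta|}$. The distance bound follows because $|f|\le\frac34S$ on $\Sigma$. □

The second lemma strengthens Hadamard's three-circles theorem. Write $M(r)=\log\max_{|\zeta|=r}|f(\zeta)|$, which is a nondecreasing convex function of $\log r$.

**Lemma 5.5.** *Let $f\not\equiv0$ be entire with $|f|\le1$ on $\Sigma$. Let $N\ge2$ be even, and suppose that $\operatorname{dist}(x,\Sigma)\le R/(8N)$ for $x\in[R/2,R]$. Put*

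$$
D_1=M(50R)-M(R/50),\qquad D_2=M(50R)-2M(R)+M(R/50).
$$

*Then $D_2\ge N-12$ or $M(R)\le D_1+5N$.*

*Proof.* Scale so that $R=1$. Divide $[\frac12,1]$ into $N$ equal intervals and choose a point of $\Sigma$ within $1/(8N)$ of each midpoint. These points $t_1<\dots<t_N$ lie in $(\frac12,1)$ and are at least $1/(4N)$ apart.

Let $j=\lfloor D_1/(2\log50)\rfloor$, $g(\zeta)=\zeta^{-j}f(\zeta)$ and $\omega(\zeta)=\zeta^{-N/2}\prod_i(\zeta-t_i)$. For $|z|=1$, the residue theorem on the annulus $1/50<|\zeta|<50$ gives

$$
g(z)=\sum_{i=1}^N\frac{g(t_i)\,\omega(z)}{\omega'(t_i)(z-t_i)}+\frac{\omega(z)}{2\pi\imath}\oint\frac{g(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-z)}.
$$

We have $|g(t_i)|\le2^j$, $|\omega(z)/(z-t_i)|\le2^{N-1}$ and $|\omega'(t_i)|\ge(4N)^{1-N}(i-1)!\,(N-i)!$. The sum is therefore at most

$$
2^j(16N)^{N-1}/(N-1)!\ \le\ e^{D_1+4N}.
$$

On both boundary circles, $|g|\le50e^{M(1)+D_2/2}$ and $|\omega|\ge11^{N/2}$. Since $|\omega(z)|\le4^{N/2}$, the integral term is at most $100e^{M(1)+(D_2-N)/2}$. If $D_2<N-12$, this is less than $\frac12e^{M(1)}$. Maximizing over $z$ then gives $e^{M(1)}\le2e^{D_1+4N}$. □

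The relevant number of eigenvalues per unit of $\log x$ is

$$
\nu(x)=\begin{cases}\kappa^{1/3}(x/x_{\rm e})^4,&x\ge x_{\rm e},\\ \kappa^{1/3}\big(1+\log(x_{\rm e}/x)\big)^{-1/3},&0<x\le x_{\rm e}.\end{cases}
$$

The corresponding spacing $x/\nu(x)$ increases to the value $A$ at $x_{\rm e}$ and then decreases. Also $\nu(x)\asymp\nu(x')$ whenever $x\asymp x'$.

**Proposition 5.6.** *Suppose that, for a fixed $c_1>0$,*

$$
\operatorname{dist}(\pm x,\Sigma)\lesssim1+\Lambda e^{-c_1\kappa}+\frac x{\nu(x)}\qquad\text{for }0<x\le c_1\Lambda. \tag{5.4}
$$

*If $A\le1$, then $\operatorname{it}(\Sigma)\gtrsim1+\Lambda$. If $A>1$, then $\operatorname{it}(\Sigma)\gtrsim\kappa^{1/2}\ell^{5/4}$, where $\ell=\min\{L,\kappa^{2/5}\}$.*

*Proof.* Let $p$ attain $k=\operatorname{it}(\Sigma)\ge1$. Form $f$, $\tau$ and $x_*$ from Lemma 5.4 with $R=c_1\Lambda$. The right side of (5.4) is $O(1+A)$, so the lemma gives $k\gtrsim\Lambda/(1+A)$. This proves the claim if $A\le1$ or if $\ell$ is bounded.

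Assume now that $A>1$ and that $\ell$ is large. The first two terms in (5.4) are then $O(Ae^{-\ell})$. We bound $M(x_{\rm e})$ from below, and then show that a small $k$ contradicts this bound.

*Step 1: growth below the transition.* Put $R_0=x_{\rm e}e^{-\ell}$ and $\nu_0=\kappa^{1/3}\ell^{-1/3}\ge\ell^{1/2}$. By (5.4),

$$
\operatorname{dist}(x,\Sigma)\lesssim\max\{|x|,R_0\}/\nu_0\qquad\text{for }|x|\le x_{\rm e}. \tag{5.5}
$$

Let $M_j=M(50^jR_0)$ and $j_1=\lfloor\ell/\log50\rfloor$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $\lceil M_1\rceil$ differs from $f$ by at most $\frac14$ on $|\zeta|\le2R_0$. Apply Lemma 5.4 to this polynomial, with $R=R_0$ and the set $\Sigma\cap[-2R_0,2R_0]$. With (5.5), it gives $M_1\gtrsim\nu_0$.

We can therefore choose an even $N\asymp\nu_0$, with $24\le N\le M_1/10$, such that Lemma 5.5 applies at each radius $50^jR_0$ with $2\le j<j_1$. Convexity gives $M_{j+1}-M_{j-1}\le2(M_{j+1}-M_j)$. Thus each such $j$ satisfies

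$$
M_{j+1}-2M_j+M_{j-1}\ge N/2\qquad\text{or}\qquad M_{j+1}\ge\tfrac54M_j.
$$

One of these alternatives holds for at least $j_1/5$ of the indices $2\le j\le j_1/2$. In the first case, all later increments are at least $Nj_1/10$. In the second case, $M_{j_1}\ge N(5/4)^{j_1/5}$. Either way,

$$
M(x_{\rm e})\ge M_{j_1}\gtrsim Nj_1^2\asymp\kappa^{1/3}\ell^{5/3}. \tag{5.6}
$$

*Step 2: the constraint above the transition.* Let $\eta>0$ be small. The implied constants below are independent of $\eta$, and $\ell$ is taken large in terms of $\eta$. Set $y=\eta\ell^{5/12}\ge50$ and $R=yx_{\rm e}$, so that $R\le\eta\Lambda$. By (5.4),

$$
\operatorname{dist}(x,\Sigma)\lesssim Ay^{-3}=R/\nu(R)\qquad\text{for }R/50\le|x|\le c_1\Lambda. \tag{5.7}
$$

Suppose that $k\le\eta y^3\kappa^{1/2}$. Then $\tau R\lesssim\eta\,\nu(R)$. For small $\eta$, Lemma 5.4 and (5.7) force $|x_*|<R/50$. Hence

$$
\log|f(x_*)|\le M(r)\le\log|f(x_*)|+\tau r\qquad\text{for }r\ge R/50.
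$$

At the radius $R$ we thus have $D_1,D_2\le50\tau R\lesssim\eta\,\nu(R)$. By (5.7), Lemma 5.5 applies with some $N\asymp\nu(R)$. Its first alternative fails for small $\eta$, so

$$
M(x_{\rm e})\le M(R)\lesssim\nu(R)=\eta^4\kappa^{1/3}\ell^{5/3}.
$$

This contradicts (5.6) for a sufficiently small fixed $\eta$. Therefore $k>\eta^4\kappa^{1/2}\ell^{5/4}$. □

### 5.3. Sharpness for Circular Observation Regions

**Theorem 5.7.** *Let Assumptions 3.1–3.3 hold, let $\Omega_w$ be a disc, and let $\kappa\ge1$ and $0<\beta\le1$.*

*(a) In the free field, with $\Omega_z$ a concentric annulus, $\operatorname{it}(\mathcal P_\alpha)\asymp F(\kappa,\beta)$.*

*(b) For every admissible $\Omega$, $\Omega_z$ and boundary condition, there is a constant $\Gamma_0$ with the following property. If $L\le\kappa$, then some $\Gamma_0$-equivalent $\mathcal P$, differing from $\mathcal P_\alpha$ only in its control block, satisfies $\operatorname{it}(\mathcal P)\asymp F(\kappa,\beta)$.*

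*Proof.* Theorem 5.3 gives the upper bounds. We take the disc to have radius one, since another radius only rescales the arguments of the Bessel functions. Steps 1–3 verify (5.4) for large $\kappa$. For bounded $\kappa$, the conclusions of Proposition 5.6 hold trivially.

*Step 1: consecutive modes.* Let $a_m=(I_m(\kappa)/\kappa)^{1/2}$. The $\sigma_j$ are the numbers $\sqrt{2\pi}\,a_{|m|}$, $m\in\mathbb Z$, in decreasing order. By (4.2) with $x=\kappa$,

$$
\nu(\Lambda a_m)\asymp\begin{cases}w_m,&m\le\kappa,\\(\kappa/w_m)^{1/2},&\kappa\le m\le2\kappa.\end{cases}
$$

In the second case we used $1+\big(\log(\kappa^{-1/6}/a_m)\big)_+\asymp w_m^{3/2}\kappa^{-1/2}$. In both cases, (4.1) and (4.2) give

$$
0\le\log\frac{a_m}{a_{m+2}}\le\frac{(m+1)J_{m+1}(\kappa)^2}{I_{m+2}(\kappa)}\lesssim\frac1{\nu(\Lambda a_m)}\lesssim1. \tag{5.8}
$$

Fix $\vartheta\in(1,2)$. Suppose that there are numbers $y_m$, $0\le m\le\vartheta\kappa$, with

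$$
y_m\asymp\Lambda a_m,\qquad\frac{y_m}{y_{m+2}}\le\frac{a_m}{a_{m+2}},\qquad\operatorname{dist}(\pm y_m,\Sigma)\lesssim1+\Lambda e^{-c\kappa}. \tag{5.9}
$$

The subsequence with even $m$ starts at $y_0\asymp\Lambda$ and ends at a value $O(\Lambda e^{-c\kappa})$. Each $x$ between these values lies in some $[y_{m+2},y_m]$, and (5.8) then gives $y_m-x\lesssim x/\nu(x)$. Each smaller positive $x$ is within $O(\Lambda e^{-c\kappa})$ of the last term. Thus (5.9) implies (5.4).

*Step 2: the free field.* Let $\Omega_z=\{r_1<|x|<r_2\}$, where $r_1>1$, and take $\vartheta<r_1$. Write $H_m$ for the Hankel function of the first kind. By the addition theorem, as in [14], the $x_j$ are the numbers $y_{|m|}$, $m\in\mathbb Z$, where

$$
y_m=\frac\pi{2\sqrt\beta}\Big(\int_0^1J_m(\kappa r)^2r\,dr\Big)^{1/2}\Big(\int_{r_1}^{r_2}|H_m(\kappa r)|^2r\,dr\Big)^{1/2}. \tag{5.10}
$$

By Nicholson's formula [23, §§13.73–13.74], $|H_m(t)|$ increases with $m\ge0$, and $|H_m(t)|^2\le\frac2\pi(t^2-m^2)^{-1/2}$ for $t>m$. Also $|H_0(t)|^2\gtrsim1/t$ for $t\gtrsim1$. The last integral in (5.10) therefore increases with $m$ and is $\asymp1/\kappa$ for $m\le\vartheta\kappa$. Together with Proposition 5.1, this proves (5.9).

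*Step 3: general domains.* Consider the indices $j$ with $\sigma_j\ge e^{-c\kappa}$ and $\Lambda\sigma_j\ge C$. For these indices, Proposition 4.1 and the proof of Proposition 5.1 give $s_j(\mathbf X)\asymp\Lambda\sigma_j$. Let $\boldsymbol\Theta$ multiply the corresponding right singular vectors of $\mathbf X$ by $\Lambda\sigma_j/s_j(\mathbf X)$, and let it act as the identity on their orthogonal complement.

Replace the block $\beta\mathbf R$ of $\mathcal P_\alpha$ by $\beta\mathbf R^{1/2}\boldsymbol\Theta^{-2}\mathbf R^{1/2}$. The resulting $\mathcal P$ is $\Gamma_0$-equivalent for a constant $\Gamma_0$. In (5.1), the middle block becomes $\boldsymbol\Theta^2$ and $\mathbf X$ becomes $\mathbf X\boldsymbol\Theta$. By Weyl's inequality there are eigenvalues $\pm\Lambda\sigma_j+O(1)$ for the selected indices, and there is an eigenvalue of size $O(1)$. Hence (5.9) holds with $y_m=\sqrt{2\pi}\,\Lambda a_m$.

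Proposition 5.6 now proves (b), and it proves (a) when $L\le\kappa$. For $L>\kappa$ it gives $\operatorname{it}(\mathcal P_\alpha)\gtrsim\kappa$ in case (a). It remains to show that $\operatorname{it}(\mathcal P_\alpha)\gtrsim L$ in that case, for large $L$ and all $\kappa\ge1$.

*Step 4: very small $\beta$.* For $m\ge\kappa$, the three-term recurrences give

$$
J_{m+1}(t)\ge\frac{t\,J_m(t)}{2(m+1)}\quad(0<t\le\kappa),\qquad|H_{m+1}(t)|\ge\frac mt|H_m(t)|\quad(t>0).
$$

Since $J_m$ increases on $[0,\kappa]$, at least half of the first integral in (5.10) comes from $r\ge\frac12$. It follows that $y_{m+1}\gtrsim y_m$. Furthermore, $y_{\lceil\kappa\rceil}\gtrsim x_{\rm e}\ge A$ and $y_m\to0$. By Proposition 5.1, the spectrum contains $n\gtrsim L$ positive points $t_1<\dots<t_n$ with $t_{i+1}\ge10t_i$.

The Lagrange basis polynomials $l_i$ for these points satisfy

$$
\sum_i|l_i(0)|=\sum_i\prod_{j\ne i}|1-t_i/t_j|^{-1}\le\sum_{i\ge0}9^{-i}\prod_{j\ge1}(1-10^{-j})^{-1}<2.
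$$

A polynomial of degree less than $n$ that is bounded by $\frac12$ at these points therefore cannot equal one at zero. Hence $\operatorname{it}(\mathcal P_\alpha)\ge n$. □

**Remark 5.8 (The Hardest Wavenumber).** In terms of $A=(\beta\kappa^3)^{-1/2}$,

$$
\Lambda=\beta^{-1/6}A^{2/3},\qquad\kappa^{1/2}L^{5/4}=\beta^{-1/6}A^{-1/3}(1+\log A)^{5/4}\quad(A\ge1).
$$

Thus $\sup_{\kappa\ge1}F\asymp\beta^{-1/6}$. As $\beta\downarrow0$, this order is reached exactly when $\kappa\asymp\beta^{-1/3}$.

**Remark 5.9 (Physical Right-Hand Sides).** In case (a), for small $\beta$, the lower bound also holds for some right-hand side $(\mathbf w,0,0)$ generated by a target $w$, provided that the residual is to be reduced by the factor $\beta$. Tolerances proportional to $\beta$ are also used in [13].

To see this, we may assume that $\Lambda$ is large. In the coordinates of (5.1), such right-hand sides are the vectors $(\mathbf v,0,0)$ with $\mathbf v\in\operatorname{ran}\mathbf E$. Consider the $n\lesssim\kappa+\log\Lambda$ unit eigenvectors with $|\mu|\ge C$. By (5.2), each has $\|\mathbf u\|\asymp1/|\mu|$, and the component of $\mathbf u$ in $\ker\mathbf E$ is $O(\mu^{-2})$.

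Ball's theorem [3] states that, given $n$ unit vectors in a complex Hilbert space, some unit vector has inner product of modulus at least $n^{-1/2}$ with each of them. It yields a unit $\mathbf v\in\operatorname{ran}\mathbf E$ with $|\mathbf v^*\mathbf u|\gtrsim1/(\Lambda\sqrt n)$ for all these eigenvectors. The residual polynomial must then satisfy $|p(\mu)|\le C\beta\Lambda\sqrt n\le\frac12$ at their eigenvalues. By (5.8), these eigenvalues alone satisfy (5.4), and they also suffice for Step 4.

## 6. Discussion of the Acoustic Test Problem

Theorems 5.3 and 5.7(b) apply, on fine enough meshes, to the undamped/radiating problem of [13], which is posed in a square with impedance walls. We have not proved the lower bound for the unmodified $\mathcal P_\alpha$ in that square. Wall reflections alter the singular values, and Proposition 4.1 controls this effect only up to constant factors. That is too coarse to exclude gaps in the spectrum.

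For $\beta=10^{-6}$ and the finest mesh, Table 5.1 of [13] reports 202, 208, 179, 145 and 109 iterations at $\kappa=5,10,20,40,80$. The absence of an initial improvement is compatible with (1.2), but these data do not test its exponents. They cover a short range and were obtained with SYMMLQ in floating-point arithmetic. Rounding errors can invalidate bounds based on composite polynomials [10], and our theorems make no claim in that setting.

## 7. Conclusions

We have bounded the worst-case MINRES count for $\mathcal P_\alpha$ by $O(F(\kappa,\beta))$ for enclosed, positively curved observation regions in the plane. The bound assumes exact arithmetic, an $O(1/\kappa)$ stability constant and a fine mesh. For concentric regions in the free field it is sharp for all $\kappa\ge1$ and $\beta\le1$. In that configuration the order $1+\Lambda$ suggested by [13] is correct when $\beta\kappa^3\gtrsim1$. Below that threshold the count grows with the wavenumber, up to constant factors, until it reaches order $\beta^{-1/6}$. Lower bounds for noncircular regions, damped media and the three-dimensional problem remain to be studied.
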